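# One dissipative spin chain with a linear readout is a universal quantum reservoir computer

Claude

*Autonomous unpublished manuscript*

## Abstract

Driven Ising networks with local losses are known to form a universal class for reservoir computing. The existing proof requires polynomial readouts, many reservoirs running in parallel, and arbitrarily long intervals between inputs. We show that all three can be dropped. For any nonzero field, decay rate, input interval and coupling scale, one long chain with random couplings approximates any fading memory map through a linear combination of single-spin magnetizations. The error bound includes the projection noise of a single measurement. The result extends to all interaction graphs of bounded degree, where it is sharp: universality holds if and only if the largest connected component grows without bound. Finally, we prove universality with a linear readout for a single fully connected random network at weak coupling.

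## 1 Introduction

Coupling to an environment can be used to process quantum information [1]. Quantum reservoir computing (QRC) [2] is a natural setting for this idea. A time series drives a fixed quantum system, and only a linear combination of its observables is trained. Since the system has to forget its distant past, losses are part of the design.

The standard test of the expressive power of a reservoir model is universality, the ability to approximate every map with fading memory [3, 4]. Most proofs for quantum systems apply the Stone–Weierstrass theorem to an algebra of outputs, obtained by running independent reservoirs in parallel (spatial multiplexing) and multiplying their signals in a polynomial readout [5–8]. Linear readouts have been shown to suffice for specially designed circuits with classical feedback [9]. Universality has also been established for an atom in front of a mirror, operated as a linear transducer with many field modes [10].

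The closest work is that of Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini [11]. They introduced the continuous dissipation (CD) model, a random Ising network with uniform driving and uniform losses, and proved that it generates a universal class. That class contains polynomial readouts and multiplexed reservoirs with different hyperparameters, and it separates input sequences by taking the input interval $\Delta t$ sufficiently long. Their simulations, in contrast, use one network, a finite $\Delta t$ and a linear readout. It has since been shown that forgetting requires no lower bound on $\Delta t$ [12], and the dissipators that erase the initial state under every Hamiltonian have been characterized [13]. These two results do not determine which maps the reservoir can approximate.

Here we prove that the CD model is universal with one network, fixed hyperparameters, random couplings and a linear readout of single spins. Only the output weights depend on the task. To our knowledge, universality of this model with a linear readout was open even when multiplexing and free hyperparameters are allowed. We also show that interactions are indispensable, since no number of reservoirs of bounded size is universal with such a readout.

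Section 2 defines the model and Sec. 3 states the results. Section 4 addresses measurement noise, and Sec. 5 discusses the scope of the theorems. The proofs are in the appendices.

## 2 Quantum reservoirs

We place $N$ spins on the vertices of a graph. The CD model [11] is the master equation

$$
\dot\rho=-i[H(t),\rho]+\gamma\sum_i\Big(\sigma_i^-\rho\,\sigma_i^+-\tfrac12\{\sigma_i^+\sigma_i^-,\rho\}\Big),\tag{1}
$$

$$
H(t)=\sum_{\{i,j\}}J_{ij}\sigma_i^x\sigma_j^x+h\sum_i\sigma_i^z+u(t)\sum_i\sigma_i^x ,\tag{2}
$$

where the first sum in Eq. (2) runs over the edges. The couplings are called *random* when they are independent and uniform in $[-J_s,J_s]$.

An input is a sequence $s=(\dots,s_{-1},s_0)$ with entries in $[0,1]$. It enters through

$$
u(t)=u_k:=h(1+s_k),\qquad (k-1)\Delta t<t\le k\Delta t .
$$

Throughout, $h\neq0$, $\gamma>0$ and $\Delta t>0$ are arbitrary.

Let $K$ be the set of inputs with the product topology. It is compact, and its topology is the one induced by the usual weighted norms [4]. The fading memory maps are the elements of $C(K)$, which carries the supremum norm.

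Every input determines a unique state $\rho(s)$ at time zero (Appendix A.1). The readout is the observable $O_w=\sum_iw_i\sigma_i^x$ with real weights. We measure its error on a target $F\in C(K)$ by

$$
\mathcal E(w,F)=\sup_{s\in K}\Big(\operatorname{Tr}\big\{\rho(s)\,(O_w-F(s))^2\big\}\Big)^{1/2}.\tag{3}
$$

This is at least the usual error $\sup_s|\langle O_w\rangle-F(s)|$, because it also contains the variance of $O_w$.

## 3 Universality

Our main result covers chains, square and cubic lattices, and every other geometry of bounded degree.

**Theorem 1**: *Fix $h\ne0$, $\gamma,\Delta t,J_s>0$ and $d\ge2$. For every $F\in C(K)$ and $\epsilon>0$ there are constants $C,n_0,W>0$ with the following property. Take any finite graph of maximum degree at most $d$ that has a connected component with $n$ vertices, and draw random couplings. With probability at least $1-Ce^{-n/n_0}$, there are weights with $\sum_i|w_i|\le W$ and $\mathcal E(w,F)\le\epsilon$.*

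In one dimension, a single realization of the disorder serves all tasks and all hyperparameters.

**Corollary 1**: *Fix $J_s>0$. Almost every infinite sequence $J_1,J_2,\dots$ of random couplings has the following property. For all $h\ne0$, $\gamma,\Delta t,\epsilon>0$ and $F\in C(K)$, there is a finitely supported $w$ such that the chain with couplings $J_1,\dots,J_{N-1}$ satisfies $\mathcal E(w,F)\le\epsilon$ for all large $N$.*

The large component in Theorem 1 is necessary.

**Theorem 2**: *For all $n,q\ge1$ there is a polynomial $F$ in the last $2\cdot4^{qn}$ inputs, with $\|F\|_\infty=1$, such that the following holds. Take any network whose components have at most $n$ spins. Let $f$ be an affine combination of expectation values of observables acting on at most $q$ spins, or a polynomial of degree at most $q$ in expectation values of single components. Then $\|f-F\|_\infty\ge1$.*

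Such a readout does no better on $F$ than the output zero. Together, Theorems 1 and 2 give a complete criterion. Along a sequence of random networks of bounded degree, $\inf_w\mathcal E(w,F)$ tends to zero in probability for every $F$ if and only if the size of the largest component tends to infinity.

The simulations of Ref. [11] use the complete graph, whose degree is unbounded. For this geometry we obtain universality at weak coupling, at the level of expectation values.

**Theorem 3**: *Fix $h\ne0$ and $\gamma,\Delta t>0$. For every $F\in C(K)$ and $\epsilon>0$ there is $N_0$ such that, for each $N\ge N_0$, the fully connected random network of $N$ spins admits weights with $\sup_s|\langle O_w\rangle-F(s)|\le\epsilon$, with probability tending to one as $J_s\to0^+$.*

Theorems 1 and 3 rest on one density statement. A *chain functional* is the map $s\mapsto\langle\sigma_1^x\rangle$ for the first spin of a finite open chain.

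**Proposition 1**: *Fix $h\ne0$, $\gamma,\Delta t>0$ and an interval $I$ of positive length. The chain functionals with all couplings in $I$ span a dense subspace of $C(K)$.*

This span has no evident product structure, so we use duality, as Cybenko did for neural networks [14]. A measure that annihilates the span also annihilates chains with arbitrarily large couplings, by analyticity. Strong couplings then provide two operations. A single strong bond transmits a signal through a low-pass filter. A spin between two nearly equal strong bonds can flip coherently only if its neighbours are antiparallel, a constraint familiar from facilitated Rydberg dynamics [15]. We show that such a spin multiplies the signal by $u(t)^2$. Alternating the two operations along a chain produces enough polynomials in the past inputs to force the measure to vanish.

The large couplings appear only in the proof. Those of the reservoir stay in $[-J_s,J_s]$.

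## 4 Measurement effects

Approximation by exact expectation values leaves open how many repetitions are needed to estimate them. In Theorem 1 one repetition is enough. The operators $\sigma_i^x$ commute, so they can be measured together, and Eq. (3) bounds the root-mean-square error of the weighted sum of the outcomes. The averaging takes place over distant parts of the same network, so its cost is paid in spins. Since the measurement disturbs the state, this statement concerns one output time per run.

## 5 Discussion and Conclusions

The CD model generates by itself all the nonlinearity and memory needed for universality, at every nonzero value of its hyperparameters. Compared with Ref. [11], the polynomial readout, the multiplexing and the long input interval have all been removed. On graphs of bounded degree, the size of the largest interacting component decides universality.

The results have limits. They use the structure of Eq. (2), whereas the criterion of Ref. [11], with its larger readout class, covers other generators as well. Theorem 1 relies on rare patterns of couplings, including weak bonds. Its constants are not estimated and may be very large, so we claim neither efficiency nor a quantum advantage. Approximation rates remain open, as does the universality of a fully connected network at fixed $J_s$.

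## Appendix A: Proof of universality

We first establish forgetting, uniformly in the couplings. This allows us to take strong-coupling limits, from which we obtain memory and nonlinearity. We then prove Proposition 1 and Theorem 1. We write $\kappa=\gamma/2$ and $D=d/dt$.

### A.1 Echo state property

The following lemma is a special case of Theorem 7 of Wolff, Malz and Trivedi [13]. We include a proof for completeness.

**Lemma 1**: *There are $C,\nu>0$, depending only on $N$ and $\gamma$, such that for any piecewise constant Hamiltonian, every traceless Hermitian solution of Eq. (1) satisfies $\|\Delta(t)\|_1\le Ce^{-\nu(t-t')}\|\Delta(t')\|_1$ for $t\ge t'$.*

*Proof:* By duality and iteration, it suffices to find $\eta<1$ such that every Heisenberg evolution over unit time maps each $0\le O\le1$ to an operator whose extreme eigenvalues differ by at most $\eta$.

For an orthogonal projector $P$, put $\ell(P)=\gamma\sum_i\|(1-P)\sigma_i^-P\|_2^2$. If $P\neq0$ and $\ell(P)=0$, the range of $P$ is invariant under the commuting nilpotent operators $\sigma_i^-$. It therefore contains their only common null vector $|{\downarrow\cdots\downarrow}\rangle$. By compactness, $\ell(P)+\ell(P')\ge\ell_0>0$ for all nonzero $P,P'$ with $PP'=0$.

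Let $a_1\ge\dots\ge a_M$, $M=2^N$, be the eigenvalues of $O(t)$, with eigenvectors $v_l$. The interaction picture shows that they are $2\gamma N$-Lipschitz for any Hamiltonian. The evolution is positive and unital, so $a_1$ cannot increase and $a_M$ cannot decrease. If $a_j>a_{j+1}$ and $P$ projects onto $v_1,\dots,v_j$, then

$$
D\sum_{l\le j}a_l=\gamma\sum_{i,k}\sum_{l\le j}|\langle v_k|\sigma_i^-|v_l\rangle|^2(a_k-a_l)\le\gamma NM(a_1-a_j)-\ell(P)(a_j-a_{j+1}).\tag{4}
$$

Suppose that no $\eta$ exists. By the Arzelà–Ascoli theorem, there is a sequence of evolutions whose eigenvalues converge uniformly on $[0,1]$, with limits $a_1\equiv1$ and $a_M\equiv0$. Choose a time at which the number of limiting eigenvalues in $\{0,1\}$ is smallest. On a short interval containing it, exactly $j\ge1$ of them equal one, exactly $j'\ge1$ equal zero, and the others lie in $[g,1-g]$ for some $0<g<1/2$.

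On this interval, add Eq. (4) for $(O,j)$ and for $(1-O,j')$. Along the sequence, the sum of these $j+j'$ eigenvalues decreases at a rate of at least $\ell_0g-o(1)$. It also converges to the constant $j+j'$, a contradiction. $\blacksquare$

Consequently, each input has exactly one trajectory of density matrices on $t\le0$. Its value at zero is $\rho(s)$.

### A.2 Fading memory and locality

If we start from a fixed state $k$ steps in the past, the state at time zero is a continuous function of $k$ inputs. By Lemma 1 it converges uniformly to $\rho(s)$ as $k\to\infty$. Hence $\rho$ is continuous on $K$. We also need its dependence on the couplings.

**Lemma 2**: *(a) Let $B$ be a set of $m$ spins in a network of any size, and let $\rho'$ be the state of a network on $B$ alone with couplings $J'$. Then*

$$
\sup_s\|\operatorname{Tr}_{B^c}\rho-\rho'\|_1\le C_m\Big(\sum_{e\subset B}|J_e-J_e'|+\sum_{e\text{ leaving }B}|J_e|\Big),
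$$

*where $C_m$ depends only on $m$ and $\gamma$. (b) The map $J\mapsto\langle\sigma_i^x\rangle\in C(K)$ is real analytic at every real $J$.*

*Proof:* (a) The difference of the two trajectories is bounded and traceless. It solves the master equation of $\rho'$ with a traceless source, whose trace norm is at most twice the bracket. Duhamel's formula and Lemma 1 for $m$ spins give the bound.

(b) Let $\mathcal G$ send a bounded traceless source to the bounded traceless solution at couplings $J$. By Lemma 1, $\|\mathcal G\|\le C/\nu$. A change $\delta J$ adds to the generator a commutator $\mathcal V$ that is linear in $\delta J$. For small $\delta J$, the new trajectory is $\sum_{n\ge0}(\mathcal G\mathcal V)^n\rho$, and this series converges uniformly in $t$ and $s$. $\blacksquare$

### A.3 Strong-coupling limits

We describe a chain by the real vector with components $r_{a_1\dots a_N}=\langle\sigma_1^{a_1}\cdots\sigma_N^{a_N}\rangle$, where $a_i\in\{0,x,y,z\}$ and $\sigma^0=1$. Its *trace* is $r_{0\dots0}$. We call the indices $0,x$ *diagonal* and the indices $y,z$ *coherent*.

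The generator is a sum of site and bond terms. Each site term acts on its own index as

$$
\begin{aligned}
\dot r_0&=0,&\qquad \dot r_y&=2hr_x-\kappa r_y-2ur_z,\\
\dot r_x&=-\kappa r_x-2hr_y,& \dot r_z&=2ur_y-2\kappa r_z-2\kappa r_0 .
\end{aligned}\tag{5}
$$

A bond of strength $J$ contributes $J\Omega_{ij}$, where

$$
\Omega_{ij}=2(A_iS_j+S_iA_j).\tag{6}
$$

Here $S$ exchanges $e_0$ and $e_x$ and annihilates $e_y,e_z$, while $Ae_y=e_z$, $Ae_z=-e_y$ and $Ae_0=Ae_x=0$. The matrix $\Omega_{ij}$ is antisymmetric and preserves the type of each index. It vanishes when the two types agree and is invertible when they differ.

All functions below are Borel functions of $t\le0$ and $s\in K$. **An arrow between functions denotes pointwise convergence with a uniform bound.**

A generator $L(t)$, on a subspace containing $e_{0\dots0}$, is *stable* if it preserves the trace and its propagator has Euclidean norm at most $Ce^{-\nu(t-t')}$ on traceless vectors, uniformly in $s$. For a bounded traceless source $\Psi$, the equation $\dot r=Lr+\Psi$ then has exactly one bounded solution of each trace. We denote the traceless one by $\mathcal G\Psi$. The source-free solution of trace one is $e_{0\dots0}+\mathcal G(Le_{0\dots0})$.

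The next lemma is a version of the usual averaging principle (see, for example, Ref. [16]) on an infinite time interval.

**Lemma 3**: *Let $\Omega$ be a constant antisymmetric matrix with $\Omega e_{0\dots0}=0$, and let $\Pi$ be the orthogonal projector onto its kernel. Let $B(t)$ be bounded, and suppose that $B+\lambda\Omega$ is stable with constants independent of $\lambda$. Then $\Pi B\Pi$ is stable on $\ker\Omega$ with the same constants. If $\Psi_\lambda\to\Psi$ as $\lambda\to\infty$, the bounded solution of $\dot r=(B+\lambda\Omega)r+\Psi_\lambda$ with a given trace converges to that of $\dot r=\Pi B\Pi r+\Pi\Psi$ in $\ker\Omega$.*

*Proof:* Stability bounds the solutions uniformly in $\lambda$, $t$ and $s$. Fix $s$. The function $\tilde r=e^{-\lambda\Omega t}r$ solves an equation with coefficient $e^{-\lambda\Omega t}Be^{\lambda\Omega t}$ and source $e^{-\lambda\Omega t}\Psi_\lambda$. By the Riemann–Lebesgue lemma, these converge weakly on bounded intervals to $\bar B=\sum_\omega\Pi_\omega B\Pi_\omega$ and to $\Pi\Psi$, where the $\Pi_\omega$ are the spectral projectors of $\Omega$.

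The functions $\tilde r$ are uniformly Lipschitz. Every sequence of them therefore has a locally uniformly convergent subsequence, whose limit solves the averaged equation. The same argument applies to initial value problems. Since $e^{\lambda\Omega t}$ is orthogonal and preserves the trace, it shows that $\bar B$ is stable with the same constants. The bounded limit is thus unique. As $\bar B$ commutes with $\Pi$, uniqueness places the limit in $\ker\Omega$, where $\bar B=\Pi B\Pi$ and $e^{\lambda\Omega t}=1$. $\blacksquare$

A *probe* $\Gamma$ of length $k\ge1$ is a chain with arbitrary real couplings whose generator has been compressed to the subspace where the last index is diagonal. We write $L_\Gamma$, $\mathcal G_\Gamma$ and $r_\Gamma$ for its generator, its solution operator and its source-free solution of trace one. For any vector function $r$, let $\operatorname{out}r$ be the function $s\mapsto r_{x0\dots0}(0,s)$.

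Probes are limits of actual chains. Take the uncompressed chain and attach one more spin with coupling $\lambda\to\infty$. On $\ker\Omega_{k,k+1}$, the last two indices are both diagonal or both coherent. The limiting generator does not mix these two cases, because each term changes the type of at most one index. It acts as $L_\Gamma$ on the invariant subspace of vectors $r\otimes e_0$. By Lemmas 1 and 3, probes are stable uniformly in their couplings, and $\operatorname{out}r_\Gamma$ is a limit of chain functionals.

We now compute what crosses a strong bond.

**Lemma 4**: *Extend a fixed probe $\Gamma$ of length $k$ to a longer probe in which the bond $(k,k+1)$ has strength $\lambda$. Later bonds may also depend on $\lambda$. Let $r$ be its bounded solution with trace $\theta$ and source $\Psi$. Denote by $r^{[ab]}\in(\mathbb R^4)^{\otimes(k-1)}$ the part of $r$ with indices $a,b$ at sites $k,k+1$ and index $0$ at all later sites. Suppose that $\Psi^{[00]}=\Psi^{[x0]}=0$, and that $\Psi^{[zx]}\to0$ and $r\to r_\infty$ as $\lambda\to\infty$, with site $k$ diagonal in $r_\infty$. Then*

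$$
\lambda\,(\operatorname{out}r-\theta\operatorname{out}r_\Gamma)\to-2h\kappa\,\operatorname{out}\mathcal G_\Gamma\big(r_\infty^{[0x]}\otimes e_x\big).
$$

*Proof:* Put $v=r^{[00]}\otimes e_0+r^{[x0]}\otimes e_x$ and $\zeta=r^{[zx]}$. Equations (5) and (6) give

$$
\dot v=L_\Gamma v-2h\,r^{[y0]}\otimes e_x,\qquad
\dot\zeta=2\lambda\,r^{[y0]}-2\kappa\,r^{[0x]}+o(1).
$$

Later bonds do not contribute, because both of their indices are diagonal. The term $o(1)$ consists of $\Psi^{[zx]}$ and of components that are coherent at site $k$, with coefficients independent of $\lambda$. Hence

$$
\lambda(v-\theta r_\Gamma)=-h\,\mathcal G_\Gamma\big((2\kappa r^{[0x]}+\dot\zeta+o(1))\otimes e_x\big).
$$

For $Z=\zeta\otimes e_x\to0$, integration by parts gives $\mathcal G_\Gamma\dot Z=Z+\mathcal G_\Gamma(L_\Gamma Z)\to0$. Since $\operatorname{out}v=\operatorname{out}r$, the claim follows. $\blacksquare$

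### A.4 Linear memory

Fix a finite signed Borel measure $\mu$ on $K$ that annihilates all chain functionals with couplings in $I$. Our goal is to show that $\mu=0$. By Lemma 2(b), $\mu$ annihilates the chain functionals with arbitrary real couplings. By dominated convergence, it also annihilates every $\operatorname{out}r_\Gamma$.

A *signal* is a bounded scalar function $\varphi(t,s)$. Define $Ee_0=e_x$ and $Ee_x=0$, and let

$$
\Phi_\Gamma[\varphi]=\operatorname{out}\mathcal G_\Gamma(\varphi\,E_kr_\Gamma).
$$

This is the linear response of the first spin to a bias $\varphi$ on the last one. We call $\varphi$ *null* if $\int\Phi_\Gamma[\varphi]\,d\mu=0$ for every probe $\Gamma$. Null signals form a vector space that is closed under bounded pointwise limits.

We use the filters

$$
(R_n\varphi)(t)=\int_0^\infty e^{-n\kappa\tau}\varphi(t-\tau)\,d\tau,\qquad R=R_1,
$$

and the identity $RD=1-\kappa R$. For the probe of length one, $\Phi_\Gamma[\varphi]=(R\varphi)(0)$.

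**Lemma 5**: *(a) Let $\Gamma_g$ be the probe obtained by extending $\Gamma$ by one site with coupling $g$. If $q_g\in(\mathbb R^4)^{\otimes k}$ and $q_g\to\varphi\,r_\Gamma$ as $g\to\infty$, then*

$$
g\operatorname{out}\mathcal G_{\Gamma_g}(q_g\otimes e_x)\to-2h\kappa\,\Phi_\Gamma[R\varphi].
$$

*(b) If $\varphi$ is null, so is its convolution with any kernel in $L^1(0,\infty)$.*

*Proof:* (a) In Lemma 3, the limiting generator is $L_\Gamma\otimes1+1\otimes\operatorname{diag}(0,-\kappa)$. Thus $\mathcal G_{\Gamma_g}(q_g\otimes e_x)\to(R\varphi)\,r_\Gamma\otimes e_x$. Now apply Lemma 4 with $\theta=0$.

(b) Lemma 3 also gives $r_{\Gamma_g}\to r_\Gamma\otimes e_0$, so (a) applies to the source $\varphi E_{k+1}r_{\Gamma_g}$. Hence $g\,\Phi_{\Gamma_g}[\varphi]\to-2h\kappa\,\Phi_\Gamma[R\varphi]$, and $R\varphi$ is null. Iteration covers the kernels $\tau^ne^{-\kappa\tau}$ for all $n\ge0$. These span a dense subspace of $L^1(0,\infty)$, since a bounded function orthogonal to all of them has a Laplace transform that vanishes near $\kappa$. $\blacksquare$

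### A.5 Nonlinearity

Extend a probe $\Gamma$ of length $k$ by three sites $1',2',3'$, with successive couplings $g$, $\lambda$ and $\lambda+c$. Call the resulting probe $\widetilde\Gamma$. Since site $3'$ is diagonal, the coefficient of $\lambda$ in its generator is

$$
2A_{1'}S_{2'}+2A_{2'}(S_{1'}+S_{3'}).
$$

This matrix is invertible when $1'$ is coherent. Its kernel is $(\mathbb R^4)^{\otimes k}\otimes V$, where $V$ is the direct sum of two spaces:

- the vectors with all three sites diagonal;
- the vectors with only $2'$ coherent that satisfy $S_{1'}S_{3'}=-1$.

Let $\Pi$ now denote the projector onto $V$. Let $L_c$ be the compression to $V$ of the three site terms and of $c\,\Omega_{2'3'}$. Lemma 3, applied to these three sites alone, shows that $L_c$ is stable uniformly in $c$. We write $p$ for its source-free solution of trace one. For a signal $\varphi$, we write $p'$ for its traceless solution with source $\varphi\,\Pi E_{3'}p$.

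**Lemma 6**: *For every $c$, the signal $Rp_{0x0}$ is null. If $\varphi$ is null, so is $Rp'_{0x0}$.*

*Proof:* Fix $\Gamma$. Let $r$ be either $r_{\widetilde\Gamma}$, with $\theta=1$, or $\mathcal G_{\widetilde\Gamma}(\varphi E_{3'}r_{\widetilde\Gamma})$, with $\theta=0$. In both cases $\mu$ annihilates $\operatorname{out}r-\theta\operatorname{out}r_{\Gamma_g}$.

First let $\lambda\to\infty$. By Lemma 3, $r\to r_\infty$, with site $1'$ diagonal. Any source has index $x$ at site $3'$, so its three parts in Lemma 4 vanish. That lemma, with $\Gamma_g$ in place of $\Gamma$, shows that $\mu$ annihilates $\operatorname{out}\mathcal G_{\Gamma_g}(q_g\otimes e_x)$, where $q_g$ is the part of $r_\infty$ with indices $0,x,0$ on the three new sites.

Next let $g\to\infty$. The generator governing $r_\infty$ is stable uniformly in $g$, and its only term containing $g$ is $2gA_kS_{1'}$. By Lemma 3, site $k$ becomes diagonal and the generator becomes $L_\Gamma\otimes1+1\otimes L_c$. Thus $r_\infty$ tends to $r_\Gamma\otimes p$ in the first case, and consequently to $r_\Gamma\otimes p'$ in the second. It follows that $q_g$ tends to $p_{0x0}\,r_\Gamma$ or to $p'_{0x0}\,r_\Gamma$. Lemma 5(a) completes the proof. $\blacksquare$

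**Lemma 7**: *The signal $R^2u$ is null. If $\varphi$ is null and Lipschitz in $t$, uniformly in $s$, then $R^2(u^2R\varphi)$ is null.*

*Proof:* We expand the signals of Lemma 6 for large $c$.

*Equations on $V$.* The coherent coordinates are $y_0=p_{0y0}=-p_{xyx}$ and $y_1=p_{0yx}=-p_{xy0}$, with $z_0,z_1$ defined in the same way. Put

$$
X_0=p_{0x0}-p_{xxx},\qquad X_1=p_{0xx}-p_{xx0},\qquad\psi=R\varphi .
$$

Primed symbols refer to $p'$. The components with middle index $0$ obey closed equations, and the only nonzero ones are $p_{000}=1$ and $p'_{00x}=\psi$. When only $2'$ is coherent, $\Pi=(1-S_{1'}S_{3'})/2$. For $j\in\{0,1\}$, Eqs. (5) and (6) therefore give

$$
\begin{aligned}
(D+2\kappa)y_j&=-2uz_j-2cz_{1-j}+hX_j,\\
(D+3\kappa)z_j&=2uy_j+2cy_{1-j}-\kappa\delta_{j0},\\
(D+2\kappa)y'_j&=-2uz'_j-2cz'_{1-j}+hX'_j+\tfrac12\varphi\,y_{1-j},\\
(D+3\kappa)z'_j&=2uy'_j+2cy'_{1-j}-\kappa\psi\,\delta_{j1}+\tfrac12\varphi\,z_{1-j}.
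\end{aligned}\tag{7}
$$

The diagonal components that we need are

$$
\begin{gathered}
p_{0x0}=-2hRy_0,\qquad p_{xx0}=-p_{0xx}=2hR_2y_1,\\
p'_{0x0}=-2hRy'_0,\qquad p'_{xxx}=R_3(2hy'_0+\varphi\,p_{xx0}).
\end{gathered}\tag{8}
$$

*First order.* Let $\eta_j\in V$ have $y_j=1$ and all other coordinates zero. Consider the traceless vectors

$$
c\,(p-e_{000})-\tfrac\kappa2\,\eta_1,\qquad c\,(p'-\psi\,e_{00x})-\tfrac\kappa2\,\psi\,\eta_0 .
$$

Each solves an equation with generator $L_c$. The source terms proportional to $c$ cancel, by the second and fourth lines of Eq. (7) and by $\dot\psi=\varphi-\kappa\psi$. The remaining source of the first vector is independent of $c$. That of the second depends on $c$ only through the first vector.

Lemma 3, applied twice with $\Omega=\Omega_{2'3'}$, shows that both vectors converge to vectors with $2'$ diagonal. Therefore

$$
cy_1\to\tfrac\kappa2,\qquad cy_0'\to\tfrac\kappa2\psi,\qquad cy_0,\ cy_1',\ cz_j,\ cz_j'\to0.\tag{9}
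$$

Equation (8) then gives

$$
cX_1\to-h,\qquad cX_0'\to\chi:=-h\kappa R\psi-hR_3\big(\kappa\psi+\tfrac12\varphi\big).
$$

Both $\psi$ and $\chi$ are null by Lemma 5(b).

*Second order.* The equation for $z_1$ reads $2c^2y_0=(D+3\kappa)cz_1-2u\,cy_1$. Applying $R$ and using Eqs. (8) and (9), we find $c^2p_{0x0}\to h\kappa Ru$. By Lemma 6, $R^2u$ is null.

*Third order.* The equation for $z_1'$ gives

$$
c^2(2cy_0'-\kappa\psi)=(D+3\kappa)c^2z_1'-2u\,c^2y_1'-\tfrac12\varphi\,c^2z_0.\tag{10}
$$

The equations for $y_0'$, $z_0'$ and $y_1$ express the three unknowns on the right as

$$
\begin{aligned}
2c^2z_1'&=-(D+2\kappa)cy_0'-2u\,cz_0'+h\,cX_0'+\tfrac12\varphi\,cy_1,\\
2c^2y_1'&=(D+3\kappa)cz_0'-2u\,cy_0'-\tfrac12\varphi\,cz_1,\\
2c^2z_0&=-(D+2\kappa)cy_1-2u\,cz_1+h\,cX_1 .
\end{aligned}
$$

To handle the derivatives, let $\beta$ be $u$ or $\varphi$. In either case its variation on unit intervals is uniformly bounded. For locally Lipschitz functions $f\to0$, integration by parts then gives

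$$
R(\beta Df)=\beta f-\kappa R(\beta f)-\int_{t'<t}e^{-\kappa(t-t')}f(t')\,d\beta(t')\to0.
$$

We use this with $f=cz_0'$ and with $f=cy_1-\kappa/2$. Together with Eq. (9), it yields

$$
\begin{aligned}
R(2c^2z_1')&\to-\tfrac\kappa2(1+\kappa R)\psi+R\big(h\chi+\tfrac\kappa4\varphi\big),\\
R(2u\,c^2y_1')&\to-\kappa R(u^2\psi),\\
R(2\varphi\,c^2z_0)&\to-(\kappa^2+h^2)\psi .
\end{aligned}
$$

The first and third limits are null. Now apply $R^2$ to Eq. (10), noting that $R^2(D+3\kappa)=(1+2\kappa R)R$. The right side converges to $\kappa R^2(u^2\psi)$ plus a null signal. The left side is null for every $c$, by Lemma 6, Eq. (8) and Lemma 5(b). Hence $R^2(u^2\psi)$ is null. $\blacksquare$

### A.6 Density of the chain functionals

*Proof of Proposition 1:* If $\varphi$ is null, then $R\varphi$ is null and uniformly Lipschitz, so $R^2(u^2R^2\varphi)$ is null by Lemma 7. Start from $R^2u$, iterate this operation and $R$, and finally use the probe of length one. This shows that $\mu$ annihilates

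$$
R^{n_0}\big(u^2R^{n_1}(u^2\cdots R^{n_l}u)\big)(0)
$$

for all $l\ge0$ and all $n_0,\dots,n_l\ge4$.

For $\tau_j>0$, put $t_j=\tau_0+\dots+\tau_j$ and define the bounded function

$$
m(\tau_0,\dots,\tau_l)=\int u(-t_0)^2\cdots u(-t_{l-1})^2\,u(-t_l)\,d\mu .
$$

The preceding statement says that the Laplace transform of $m\prod_j\tau_j^3$ vanishes at $(\kappa,\dots,\kappa)$ together with all its derivatives. Thus $m=0$ almost everywhere.

The function $u$ is constant on each input interval, and any number of the $t_j$ can lie in the same interval on a set of positive measure. Consequently,

$$
\int Q(u_0^2,\dots,u_{-k}^2)\,u_{-k}\,d\mu=0
$$

for every $k\ge0$ and every polynomial $Q$. The map $s_j\mapsto u_j^2=h^2(1+s_j)^2$ is injective on $[0,1]$, and $u_{-k}$ never vanishes. By the Stone–Weierstrass theorem, $\mu$ annihilates every continuous function of finitely many inputs. Such functions are dense in $C(K)$, so $\mu=0$. The Hahn–Banach and Riesz theorems give the proposition. $\blacksquare$

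### A.7 Random couplings and conclusion of the proof

*Proof of Theorem 1:* By Proposition 1, there are chain functionals $f_1,\dots,f_P$ with couplings in $[-J_s,J_s]$, and real numbers $\alpha_j$, such that $\|\sum_j\alpha_jf_j-F\|_\infty\le\epsilon/2$. Put $W=1+\sum_j|\alpha_j|$. By appending zero couplings, we may assume that all these chains have the same length $\ell\ge2$.

Call a path of $\ell$ vertices a *$\delta$-copy* of chain $j$ if its couplings are within $\delta$ of those of that chain, and every other edge touching it has $|J_e|\le\delta$. Suppose that the network contains $M$ such copies of each chain, all disjoint. Give weight $\alpha_j/M$ to the first spin of each copy of chain $j$, and weight zero to all other spins.

By Lemma 2(a), the magnetization of each selected spin is within $C'\delta$ of the corresponding $f_j$. The same lemma, applied to the union of two copies, compares their joint state with a product state. It bounds the covariance of two selected spins by $C'\delta$ in absolute value. Here $C'$ depends only on $\ell$, $d$ and $\gamma$. Splitting Eq. (3) into squared bias and variance gives

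$$
\mathcal E(w,F)^2\le\Big(\frac\epsilon2+WC'\delta\Big)^2+\frac{W^2}M+W^2C'\delta .
$$

Fix $M$ and $0<\delta\le J_s$ so that the right side is at most $\epsilon^2$.

It remains to find the copies. A ball of radius $b$ has at most $d^{b+1}$ vertices. If $n>d^\ell$, every vertex of the component therefore starts a path of $\ell$ vertices. A greedy choice gives at least $n/d^{2\ell+1}$ starting vertices at mutual distances greater than $2\ell$. Fix one path from each of them. No edge touches two of these paths, so the couplings relevant to different paths are independent.

Each path is a $\delta$-copy of a prescribed chain with probability at least $\pi_0=(\delta/2J_s)^{d\ell}$. Divide the paths evenly into $PM$ groups, one for each copy required. The probability that some group lacks its copy is at most

$$
PM\,(1-\pi_0)^{\lfloor n/(PMd^{2\ell+1})\rfloor}.
$$

This is bounded by $Ce^{-n/n_0}$ for suitable constants, and enlarging $C$ covers $n\le d^\ell$. $\blacksquare$

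*Proof of Corollary 1:* By independence, the infinite chain almost surely contains infinitely many disjoint $\delta$-copies of every finite chain with rational couplings in $[-J_s,J_s]$, for every rational $\delta>0$. It then does so for all real couplings in that interval and all $\delta>0$. This event does not involve $h$, $\gamma$, $\Delta t$ or $F$. The construction above uses finitely many copies, and these persist in every sufficiently long truncation. $\blacksquare$

## Appendix B: Limits of spatial multiplexing

We use the **Amitsur–Levitzki theorem** [17]: *any $2m$ complex $m\times m$ matrices satisfy $\sum_\pi\operatorname{sgn}(\pi)\,T_{\pi(1)}\cdots T_{\pi(2m)}=0$, where the sum runs over all permutations.* Matrix identities have been used in a similar way to bound the bond dimension of matrix product states [18].

*Proof of Theorem 2:* Put $m=4^{qn}$, and let $F$ be the polynomial $\prod_{0\le i<j<2m}(s_{-i}-s_{-j})$, normalized to have supremum norm one. Choose $s$ with $|F(s)|=1$. Let $\pi s$ be the input obtained by permuting its last $2m$ entries.

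Each nonconstant term of $f$ is a linear functional $\Lambda$ of the joint state of at most $q$ components, taken with repetitions if necessary. It therefore has the form

$$
\Lambda\big(T(s_0)\,T(s_{-1})\cdots T(s_{1-2m})\,\varrho\big).
$$

Here $T$ is the one-step map, a matrix of size at most $m$, and $\varrho$ depends only on earlier inputs. Padding $T$ with zeros if needed, we obtain $\sum_\pi\operatorname{sgn}(\pi)f(\pi s)=0$. Constants satisfy this identity too. Since $F(\pi s)=\operatorname{sgn}(\pi)F(s)$,

$$
1=\Big|\frac1{(2m)!}\sum_\pi\operatorname{sgn}(\pi)\,(F-f)(\pi s)\Big|\le\|F-f\|_\infty .\qquad\blacksquare
$$

The argument is unchanged if different components have different hyperparameters.

## Appendix C: Fully connected networks

*Proof of Theorem 3:* By Lemma 2(b), we can expand $\langle\sigma_i^x\rangle$ in the couplings around $J=0$. A monomial corresponds to a multigraph $G$ rooted at $i$, whose number of edges $|G|$ is the degree of the monomial. Its coefficient can be computed with all other couplings set to zero, and the state then factorizes over connected components. The coefficient therefore vanishes unless $G$ is connected. Since all spins are identical, it depends only on the isomorphism class of the rooted multigraph, and not on $N$. Thus

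$$
\langle\sigma_i^x\rangle=\sum_Gp_G(J;i)\,\phi_G ,
$$

where $G$ runs over the connected classes, $\phi_G\in C(K)$, and $p_G(J;i)$ is the sum of the monomials of class $G$ rooted at $i$.

A measure that annihilates every $\phi_G$ annihilates every chain functional, by analyticity. By Proposition 1, the $\phi_G$ therefore span a dense subspace. Choose $F_0=\sum_{|G|\le k}\alpha_G\phi_G$ with $\|F_0-F\|_\infty\le\epsilon/2$. Let $P$ be the number of classes with $|G|\le k$, and put $N_0=P(k+1)$.

On $k+1$ vertices, the $P$ polynomials $p_G(\cdot\,;1)$ are nonzero and have no monomials in common. They are linearly independent, so there are $P$ networks on $k+1$ vertices at which their evaluation matrix is invertible. Take the disjoint union of these networks, adding isolated spins if needed. For every $N\ge N_0$, this gives a $J$ for which the $N\times P$ matrix $\big(p_G(J;i)\big)$ has rank $P$. One of its maximal minors is thus a nonzero polynomial in $J$, and the rank is $P$ for almost every $J$.

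Write the random couplings as $J=J_s\hat J$, with the entries of $\hat J$ uniform in $[-1,1]$. For almost every $\hat J$, we can solve

$$
\sum_iw_i\,p_G(\hat J;i)=\alpha_G\,J_s^{-|G|},\qquad|G|\le k,
$$

with $w=O(J_s^{-k})$ as $J_s\to0^+$. The Taylor remainder of each $\langle\sigma_i^x\rangle$ is $O(J_s^{k+1})$ in $C(K)$. Hence $\langle O_w\rangle=F_0+O(J_s)$ uniformly on $K$. For almost every $\hat J$, the error is therefore at most $\epsilon$ for all sufficiently small $J_s$. The probability of this accuracy consequently tends to one. $\blacksquare$
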